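\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cY}{\mathcal Y}
\newcommand{\hw}{\hat w}
\newcommand{\tw}{\tilde w}

\begin{document}

\begin{center}
{\large\bf Exact Sampling Distributions of Constrained Optimal Portfolios\\ in Small and Large Dimensions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The sampling theory of optimal portfolios rests on closed-form expressions for the weights. These are lost once short sales are banned or positions are bounded. For independent normal returns, we derive the exact distribution of an estimated mean--risk optimal portfolio under an arbitrary convex constraint or penalty. The result holds for every number of assets $p$ and sample size $n$, on the event that an optimum with positive in-sample variance exists. It is a stochastic representation in which one normal vector replaces the sample covariance matrix. It also shows that, for losses depending on a Euclidean norm, Gordon's Gaussian comparison becomes an equality in distribution of the minimisers when the sample size is randomised by an explicit Poisson-type law.

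For polyhedral constraints and penalties we obtain a finite-sample confidence set for the out-of-sample risk. For mean--variance portfolios with $p=O(n)$, under a scaling condition and a non-degeneracy condition, we prove a central limit theorem for the optimal value and approximate the laws of all but boundedly many standardised weights. In the polyhedral case we also prove a pivotal joint central limit theorem for the out-of-sample return and risk.
\end{abstract}

\section{Introduction}

Let $\mu$ and $\Sigma$ be the mean vector and the positive definite covariance matrix of $p$ asset returns, and let $\sigma(w)=(w^\top\Sigma w)^{1/2}$ be the risk of a portfolio $w$. Many portfolio rules minimise
\begin{equation}\label{pop}
h(\sigma(w))-\beta\mu^\top w+\psi(w).
\end{equation}
The function $h$ prices risk, $\beta\ge0$ is a risk tolerance, and the convex function $\psi$ contains constraints and trading costs. In practice $\mu$ and $\Sigma$ are estimated from returns $x_1,\dots,x_n$ by
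\[
\hat\mu=\frac1n\sum_{i=1}^nx_i,\qquad
\hat\Sigma=\frac1m\sum_{i=1}^n(x_i-\hat\mu)(x_i-\hat\mu)^\top,\qquad m=n-1\ge1 .
\]
With $\hat\sigma(w)=(w^\top\hat\Sigma w)^{1/2}$, the investor holds a minimiser $\hw$ of
\begin{equation}\label{sample}
h(\hat\sigma(w))-\beta\hat\mu^\top w+\psi(w).
\end{equation}

If the only constraints are linear equalities, $\hw$ is explicit and its distribution is well understood. Kan and Smith \cite{KS} found the law of the sample frontier, and El Karoui \cite{EK} described its bias in high dimensions. Bodnar, Dette, Parolya and Thors\'en \cite{BDPT} gave a joint stochastic representation of the five quantities that determine all efficient portfolios, and deduced limit laws and confidence regions from it. Further results are in \cite{KLW,BHOP}.

Most institutional portfolios, however, are subject to inequality constraints, and these change the effect of estimation error substantially \cite{JM}. The set of assets held then depends on the data, so the formulas above cannot simply be applied to it. Large-sample inference for fixed $p$ is developed in \cite{HSS}. Kondor, Papp and Caccioli \cite{KPC} computed first-order limits for the long-only minimum variance portfolio of independent assets by the replica method.

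The main rigorous tool in high dimensions is the convex Gaussian min--max theorem \cite{Gor,Sto,TOH}. It bounds tail probabilities of the optimal \emph{value} by twice those of a surrogate problem. Perturbation arguments then give laws of large numbers for the minimiser \cite{MM,CMW}. These inequalities identify neither the distribution of the minimiser nor the fluctuations of the value.

We show that there is an identity behind them. Theorem \ref{main} expresses the exact law of $\hw$, for every convex $\psi$, through a surrogate problem in which the random matrix is replaced by a normal vector. In this way the programme of \cite{BDPT}, from a stochastic representation to limit laws to inference, can be carried out under constraints. We obtain:
\begin{itemize}
\item an exact sampler, and a comparison inequality for \emph{all} events concerning $\hw$;
\item for polyhedral $\psi$, a confidence set for the out-of-sample risk $\sigma(\hw)$ that is valid for all $n$, $p$, $\mu$ and $\Sigma$;
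\item for quadratic $h$, under conditions (B1) and (B2) below, distributional approximations at the $\sqrt n$ scale. For polyhedral $\psi$ they give asymptotically exact confidence regions for $(\sigma(\hw),\mu^\top\hw)$.
\end{itemize}
All results assume independent $N_p(\mu,\Sigma)$ returns and concern optima with positive in-sample variance.

To our knowledge the identity is new, but it has several relatives. Its special case on the intersection of a cone with a random kernel follows from the conic Crofton and Steiner formulas \cite{ALMT,MT}; the relation of such formulas to Gordon's inequality is studied in \cite{AL}. Panahi \cite{Pan} gives a non-asymptotic comparison of Gordon type for training dynamics. Our proof is a Kac--Rice computation, a method used for asymptotic analysis of empirical risks in \cite{AMS}. Zhou \cite{Zhou} changed variables through the optimality conditions for the Lasso with a fixed design. The risk estimator in Sections 3 and 4 is generalised cross-validation, for which Bellec \cite{Bel} proved error bounds of order $n^{-1/2}$ in penalised regression. We add explicit finite-sample coverage and the limit law.

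Section 2 contains the representation and Section 3 the finite-sample inference. Section 4 treats high dimensions. Section 5 compares the results with known special cases, and Section 6 summarises. Proofs are in the appendix.

\section{Exact sampling distribution of constrained portfolio weights}

Throughout, $h:[0,\infty)\to\R$ is continuous and convex, and on $(0,\infty)$ it is twice continuously differentiable with $h'>0$. The function $\psi:\R^p\to(-\infty,\infty]$ is convex, lower semicontinuous and not identically infinite. Table \ref{tab} lists examples.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
\hline\hline
Portfolio & $h(x)$ & $\beta$ & $\psi(w)$\\ \hline
Global minimum variance (GMV) & $x^2/2$ & $0$ & $\iota(w)$\\
Expected utility (EU), risk aversion $\gamma$ & $x^2/2$ & $1/\gamma$ & $\iota(w)$\\
EU with proportional trading costs & $x^2/2$ & $1/\gamma$ & $\iota(w)+\nu\|w-w_0\|_1$\\
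Minimum VaR or CVaR, with multiplier $z>0$ & $zx$ & $1$ & $\iota(w)$\\
\hline\hline
\end{tabular}
\caption{Here $\iota$ is zero on a closed convex set of admissible weights and infinite elsewhere. The long-only set is $\{w\ge0:\mathbf 1^\top w=1\}$.}\label{tab}
\end{table}

Since $\hat\mu$ is independent of $\hat\Sigma$, we first condition on it. Let $\Psi$ be any deterministic function with the properties required of $\psi$. Let $W_j$ be a Wishart matrix with $j\ge1$ degrees of freedom and scale $\Sigma$; it is singular if $j<p$. For $\lambda>0$ and $g\sim N_p(0,I)$, put
\[
q_j(w)=(w^\top W_jw)^{1/2},\qquad
\tilde q(w)=\big(\lambda\sigma(w)-g^\top\Sigma^{1/2}w\big)_+ .
\]
We compare the convex problems
\[
(\mathrm P_j)\quad\min_w\ h(q_j(w))+\Psi(w),\qquad\qquad
(\mathrm S_\lambda)\quad\min_w\ h(\tilde q(w))+\Psi(w).
\]
A minimiser is a \emph{regular solution} if $q_j$, respectively $\tilde q$, is positive there. We record it together with its marginal risk contributions, as $(w_j,v_j)$ with $v_j=\nabla q_j(w_j)$ and as $(\tw,\tilde v)$ with $\tilde v=\nabla\tilde q(\tw)$. The pair determines the in-sample risk, since $q_j(w_j)=v_j^\top w_j$. \emph{Any event or expectation involving a regular solution is restricted to the event that it exists.}

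Define
\[
T(g)=\frac{\lambda\Sigma^{1/2}\tw}{\sigma(\tw)},\qquad
\zeta=\frac{\lambda\tilde q(\tw)}{\sigma(\tw)},\qquad
\pi_j(\lambda)=\frac{e^{-\lambda^2/2}(\lambda^2/2)^{(j-1)/2}}{2\,\Gamma((j+1)/2)} .
\]
Thus $\pi_j(\lambda)$ is the $\chi^2_{j+1}$ density at $\lambda^2$. These numbers sum over $j\ge1$ to $\Phi(\lambda)$, where $\Phi$ is the standard normal distribution function.

We call $\Psi$ \emph{polyhedral} if its epigraph is a polyhedron. In that case
\[
k(w)=p-\dim\partial\Psi(w)
\]
is the \emph{number of free weights}. For a fully invested long-only portfolio it is the number of assets held minus one.

\begin{theorem}\label{main}
For all $p\ge1$, $j\ge1$ and $\lambda>0$, the following statements hold.
\begin{enumerate}
\item[(i)] Almost surely, a regular solution of $(\mathrm P_j)$ or $(\mathrm S_\lambda)$, if it exists, is the only minimiser.
\item[(ii)] For almost every $g$ for which $\tw$ exists, $T$ is differentiable at $g$. The eigenvalues of $\nabla T(g)$ lie in $[0,1]$, and at least one is zero. Given $g$, let $K$ be a sum of independent Bernoulli variables with these eigenvalues as success probabilities. Let $Y$ be an independent Poisson variable with mean $\zeta$, and set $N=1+K+Y$. Then for every Borel set $B$,
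\begin{equation}\label{identity}
\pi_j(\lambda)\,\PP\{(w_j,v_j)\in B\}=\PP\{(\tw,\tilde v)\in B,\ N=j\}.
\end{equation}
\item[(iii)] Let $N'$ be independent of the Wishart matrices, with $\PP(N'=j)=\pi_j(\lambda)$ for $j\ge1$ and $\PP(N'=0)=\Phi(-\lambda)$. Put $q_0=0$. Then
\[
\PP\{(w_{N'},v_{N'})\in B\}=\PP\{(\tw,\tilde v)\in B\}.
\]
\item[(iv)] If $\Psi$ is polyhedral, then $K\in\{k(\tw)-1,k(\tw)\}$ almost surely. If in addition $\Psi$ takes only the values $0$ and $\infty$, then $K=k(\tw)$.
\end{enumerate}
\end{theorem}

When $(\mathrm P_j)$ almost surely has a regular solution, \eqref{identity} is the stochastic representation
\[
(w_j,v_j)\ \stackrel d=\ (\tw,\tilde v)\ \big|\ \{1+K+Y=j\}.
\]
Part (iii) says that the surrogate problem has exactly the solution law of the Wishart problem with a random sample size. The equation $1+K+Y=j$ is the finite-sample form of a relation familiar from first-order asymptotics, where $\zeta$ equals the sample size minus the degrees of freedom.

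For the portfolio problem \eqref{sample}, take $\lambda=\sqrt m$ and $\Psi(w)=\psi(w)-\beta\hat\mu^\top w$, and replace $h$ by $h(\cdot/\sqrt m)$. The surrogate portfolio $\tw$ then minimises
\begin{equation}\label{surr}
h(\tilde\sigma(w)_+)-\beta\hat\mu^\top w+\psi(w),\qquad
\tilde\sigma(w)=\sigma(w)-\frac{g^\top\Sigma^{1/2}w}{\sqrt m},
\end{equation}
with $g$ independent of $\hat\mu$, and $\zeta=m\tilde\sigma(\tw)/\sigma(\tw)$. Put
\[
\Lambda=\PP(N=m\mid g,\hat\mu)/\pi_m(\sqrt m),
\]
with $\Lambda=0$ if there is no regular solution.

\begin{corollary}\label{dom}
For every bounded measurable $\varphi$,
\begin{equation}\label{weight}
\E\,\varphi(\hat\mu,\hw,\hat\sigma(\hw))=\E\big[\Lambda\,\varphi(\hat\mu,\tw,\tilde\sigma(\tw))\big].
\end{equation}
Moreover, $\Lambda\le2\{\sigma(\tw)/\tilde\sigma(\tw)\}^{1/2}$. If $p<m$, then $\Lambda\le\{2m/(m-p)\}^{1/2}$, and hence
\begin{equation}\label{allsets}
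\PP(\hw\in B)\le\sqrt{\frac{2m}{m-p}}\ \PP(\tw\in B)\qquad\text{for every Borel set }B.
\end{equation}
\end{corollary}

Inequality \eqref{allsets} needs no gap in the objective and no regularity of $B$. It therefore applies directly to the set of assets held, to the largest weight, or to a single weight.

For $p<m$ the corollary also gives an exact sampler. Draw $(\hat\mu,g)$, solve \eqref{surr}, and accept the result with probability $\Lambda\{(m-p)/2m\}^{1/2}$. If $\hw$ is almost surely regular, the acceptance rate is $\{(m-p)/2m\}^{1/2}$. Each attempt uses $2p$ normal variables. For the long-only GMV portfolio, $\Lambda$ is a constant times a single Poisson probability.

\section{Finite-sample inference on the out-of-sample risk}

The investor observes $\hat\sigma=\hat\sigma(\hw)$, but bears the risk $\sigma_{\rm out}=\sigma(\hw)$ and earns the expected return $R_{\rm out}=\mu^\top\hw$. Write $\Poi(i;\zeta)=e^{-\zeta}\zeta^i/i!$, with value zero for $i<0$.

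\begin{theorem}\label{finite}
Let $\psi$ be polyhedral, $k=k(\hw)$ and $\alpha\in(0,1)$. For all $n\ge2$, $p$, $\mu$ and $\Sigma$, the probability that $\hw$ is regular and violates
\begin{equation}\label{ci}
\max_{i\in\{m-k-1,\,m-k\}}\Poi\Big(i;\frac{m\hat\sigma}{\sigma_{\rm out}}\Big)>\frac{\alpha}{2\sqrt{\pi m}}
\end{equation}
is at most $\alpha$. For $k<m$, inequality \eqref{ci} implies
\[
\left|\sqrt{\frac{\hat\sigma}{\sigma_{\rm out}}}-\sqrt{1-\frac km}\right|
\le\frac1{\sqrt m}\left\{\sqrt{\log\Big(\frac2\alpha\sqrt{\frac{\pi m}{m-k}}\Big)}+\frac1{\sqrt{m-k}}\right\}.
\]
\end{theorem}

The only unknown in \eqref{ci} is $\sigma_{\rm out}$, so it defines a confidence set. For $m=1000$, $k=200$ and $\alpha=0.05$ it gives $1.14\le\sigma_{\rm out}/\hat\sigma\le1.38$. The number $p$ of candidate assets does not appear, although the assets held were selected from the same data.

The theorem also applies to regression. Let $x_i$ consist of a response and covariates that are jointly normal. Take $\beta=0$, fix $w_1=1$, and put an $\ell_1$ penalty on the other coordinates. Then \eqref{ci} is a confidence set for the standard deviation of the prediction error of the Lasso or square-root Lasso with a fixed tuning parameter. Here $k$ is the number of selected covariates.

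\section{High-dimensional asymptotic distributions}

In this section $h(x)=x^2/2$ and $n\to\infty$. The quantities $p,\mu,\Sigma,\beta,\psi$ may depend on $n$. We assume that there are constants $M,\delta>0$ with the following properties.
\begin{description}
\item[(B1)] $p\le Mn$, and $\beta^2\le M\sigma^2(w)$ whenever $\psi(w)<\infty$.
\item[(B2)] With probability tending to one, a regular solution $\hw$ exists and $\hat\sigma\ge\delta\sigma_{\rm out}$.
\end{description}
The second part of (B1) is void if $\beta=0$. For fully invested portfolios and bounded $\beta$, it follows from boundedness of $\mathbf 1^\top\Sigma^{-1}\mathbf 1$, which is part of Assumption (A1) in \cite{BDPT}.

Condition (B2) holds for all fully invested portfolios when $\limsup p/n<1$, because the smallest eigenvalue of $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ stays away from zero. It can also hold for $p>n$. For example, Gordon's theorem \cite{Gor} gives it for long-only portfolios of uncorrelated assets when $\limsup p/n<2$. Nothing is assumed about $\mu$ or the eigenvalues of $\Sigma$.

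Let $r$ and $\rho$ be medians of $\sigma(\tw)$ and $\tilde\sigma(\tw)/\sigma(\tw)$, given that \eqref{surr} has a regular solution. Put $\tau^2=\rho^2r^2n/m+\beta^2$. Let $w^\circ(g)$ be the minimiser, and $U^\circ(g)$ the minimum, of
\begin{equation}\label{lin}
\frac\rho2\sigma^2(w)-\Big(\beta\mu+\frac\tau{\sqrt n}\Sigma^{1/2}g\Big)^{\!\top} w+\psi(w)+\frac{\rho(1-\rho)r^2}2 .
\end{equation}
This is a portfolio problem with the true covariance matrix and a noisy mean.

\subsection{High-dimensional asymptotic distribution of the optimal value}

Let $\hat U$ be the infimum of \eqref{sample}. For the GMV portfolio, $2\hat U$ is the constrained in-sample minimum variance. With independent standard normal vectors $g,g'$, define
\[
Q=\int_0^1\E\Big[w^\circ(g)^\top\Sigma\,w^\circ\big(tg+\sqrt{1-t^2}\,g'\big)\Big]dt,\qquad
\omega_n^2=\frac{\tau^2Q}{r^4}-\frac{\rho^2}2 .
\]

\begin{theorem}\label{value}
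Under (B1) and (B2), the sequence $\omega_n^2$ is bounded. Along any subsequence on which it converges to a limit $\omega^2$, we have $\omega^2\ge0$ and
\[
\frac{\sqrt n\,(\hat U-\E U^\circ)}{r^2}\stackrel d\to N(0,\omega^2).
\]
\end{theorem}

The surrogate value has asymptotic variance $\tau^2Q/r^4$ on this scale. The term $-\rho^2/2$ removes the part caused by the random sample size in Theorem \ref{main}(iii).

\subsection{High-dimensional asymptotic distribution of the weights}

A constrained weight can have an atom at zero, so no general normal approximation is possible. The model \eqref{lin} takes its place. Let $d_{BL}$ be the distance between laws defined by $1$-Lipschitz test functions bounded by one.

\begin{theorem}\label{weights}
Assume (B1) and (B2). Let $L$ be a deterministic matrix with any number of rows $l_i^\top$, such that $\|L\Sigma^{-1}L^\top\|\le M$. There is a constant $C=C(M,\delta)$ such that, for every $\epsilon>0$ and all sufficiently large $n$,
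\[
d_{BL}\big(\sqrt n\,l_i^\top\hw/r,\ \sqrt n\,l_i^\top w^\circ/r\big)\le\epsilon
\]
for all but at most $C/\epsilon^2$ indices $i$.
\end{theorem}

The number of exceptions does not grow with $p$. Exceptional directions occur already without inequality constraints, as the rank-one term of the covariance matrix in \cite[Theorem 4.2]{BDPT} shows.

\subsection{Interval estimation of out-of-sample risk and return}

Let $\psi$ be polyhedral. Put $\hat\kappa=k(\hw)/m$ and $\hat b=\beta/\hat\sigma$, and define
\[
\hat\sigma_c=\frac{\hat\sigma}{1-\hat\kappa},\qquad
\hat R_c=\hat\mu^\top\hw-\frac{\beta\hat\kappa}{1-\hat\kappa},\qquad
\hat\Omega=\frac1{1-\hat\kappa}
\begin{pmatrix}(1+\hat\kappa)/2&-\hat\kappa\hat b\\-\hat\kappa\hat b&1-\hat\kappa+\hat\kappa\hat b^2\end{pmatrix}.
\]

\begin{theorem}\label{pivot}
If $\psi$ is polyhedral and (B1) and (B2) hold, then
\[
\frac{\sqrt n}{\hat\sigma_c}\,\hat\Omega^{-1/2}
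\begin{pmatrix}\hat\sigma_c-\sigma_{\rm out}\\ \hat R_c-R_{\rm out}\end{pmatrix}
\stackrel d\to N_2(0,I).
\]
\end{theorem}

Bounding the squared norm of this vector by $\chi^2_{2;1-\alpha}$ gives a confidence ellipse for $(\sigma_{\rm out},R_{\rm out})$ with asymptotic coverage $1-\alpha$. Its images are conservative confidence sets for the out-of-sample Sharpe ratio, VaR and CVaR. The constraints enter the correction and the covariance matrix only through $k(\hw)$ and $\hat\sigma$. Neither strict complementarity nor consistent selection of the assets held is required.

\section{Comparison with known special cases}

\emph{Finite samples.} Let $\Psi$ impose only the budget constraint, and let $V$ be the population GMV variance. When it is positive, the minimum of $\tilde q$ has the form $\sqrt V\{(\lambda^2-\chi^2_{p-1})^{1/2}-Z\}$, with an independent standard normal $Z$. Since chi-squared densities convolve to chi-squared densities, its law is the $\pi_j(\lambda)$-mixture of the laws of $\sqrt V\chi_{j-p+1}$, $j\ge p$. Theorem \ref{main}(iii) thus agrees with the classical result $(n-1)\hat V/V\sim\chi^2_{n-p}$.

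\emph{High dimensions.} Keep only the budget constraint and let $p/n\to c<1$. Let $s$ be the slope parameter of the efficient frontier. In the limit, $\rho=1-c$ and
\[
r^2=\frac V{1-c}+\frac{\beta^2(s+c)}{(1-c)^3},\qquad Q=r^2-\frac{c\tau^2}{2(1-c)^2}.
\]
Theorem \ref{value} gives $\sqrt n\,\hat U$ the asymptotic variance
\[
\frac{(1-c)V^2}2+\frac{\beta^2V(1+s)}{1-c}+\frac{\beta^4}2\left\{\frac{c+2s}{(1-c)^2}+\frac{(s+c)^2}{(1-c)^3}\right\}.
\]
The same value follows from \cite[Corollary 4.1]{BDPT}, since here $\hat U=\hat V_{GMV}/2-\beta\hat R_{GMV}-\beta^2\hat s/2$.

\section{Summary}

Under independent normal returns, an optimal portfolio with positive in-sample variance has an exact stochastic representation for every convex constraint or penalty. For polyhedral constraints, the representation gives finite-sample confidence sets for the out-of-sample risk. For mean--variance portfolios satisfying (B1) and (B2), it also gives limit laws at the $\sqrt n$ scale.

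The confidence statements concern the portfolio that the investor actually holds, and not the constrained population optimum. The penalty may not be tuned on $\hat\Sigma$. Normality is used throughout the proofs, and we do not claim that the limit theorems hold without it.

\appendix
\section{Appendix}

Replacing $w$ by $\Sigma^{1/2}w$ preserves convexity, polyhedrality and $k$. We therefore take $\Sigma=I$. Let $\phi_p$ be the standard normal density on $\R^p$.

We use the area formula \cite{EG}. If $G$ is a locally Lipschitz map between manifolds of equal dimension and $\varphi\ge0$ is measurable, then
\[
\int\sum_{y:\,G(y)=x}\varphi(y)\,dx=\int\varphi(y)\,|\det\nabla G(y)|\,dy .
\]

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: parametrising the optimality conditions.}
Let
\[
w(y)=\arg\min_w\{\tfrac12\|w-y\|^2+\Psi(w)\},\qquad u(y)=w(y)-y .
\]
The map $y\mapsto(w(y),u(y))$ is a bijection from $\R^p$ onto $\{(w,u):-u\in\partial\Psi(w)\}$, and $w(\cdot)$ is the $1$-Lipschitz gradient of a convex function \cite[\S31]{Roc}. At almost every $y$ it therefore has a symmetric Jacobian $J$ with $0\preceq J\preceq I$. Let $\cY$ be the open set on which $u(y)^\top w(y)>0$.

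The map $q\mapsto qh'(q)$ is an increasing diffeomorphism of $(0,\infty)$. So for $y\in\cY$ there is a unique $v=v(y)$ with
\begin{equation}\label{uv}
u=h'(q)\,v,\qquad q=v^\top w>0,
\end{equation}
and $v(\cdot)$ is locally Lipschitz. By the first-order condition and the homogeneity of $q_j$, regular solutions of $(\mathrm P_j)$ correspond bijectively to the points $y\in\cY$ with $\nabla q_j(w(y))=v(y)$. The same holds for $(\mathrm S_\lambda)$ with $\tilde q$.

For $y\in\cY$ write $h'=h'(q)$, $h''=h''(q)$ and
\[
\chi=\frac q{\|w\|},\quad \zeta=\lambda\chi,\quad P=I-\frac{ww^\top}{\|w\|^2},\quad E=h'I+h''vw^\top,\quad \Delta=\det E>0 .
\]
Differentiating \eqref{uv} gives $J-I=E\nabla v+h''vv^\top J$. Let $H\succeq0$ satisfy $Hw=0$. Then $EH=h'H$, and so
\begin{equation}\label{jac}
E\,(HJ/q-\nabla v)=I-J+(h''vv^\top+h'H/q)J .
\end{equation}
By Sylvester's determinant identity,
\begin{equation}\label{det}
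\det(HJ/q-\nabla v)=\frac1\Delta\det\Big(A_0+\frac{h'}qJ^{1/2}HJ^{1/2}\Big),
\end{equation}
where $A_0=I-J+h''J^{1/2}vv^\top J^{1/2}$. Put
\[
B_0=\frac{h'}qJ^{1/2}PJ^{1/2},\qquad D(t)=\det(A_0+tB_0)=\sum_id_it^i .
\]
Both $A_0$ and $B_0$ are positive semidefinite, so \eqref{det} and all $d_i$ are nonnegative. Also, $B_0$ has rank at most $p-1$.

\emph{Step 2: the surrogate problem.}
A point $y$ corresponds to a regular solution exactly when $g=G(y)$, where $G(y)=\lambda w/\|w\|-v$. We have
\[
\nabla G=\zeta PJ/q-\nabla v,\qquad \phi_p(G(y))=\phi_p(v)\,e^{\zeta-\lambda^2/2}.
\]
Apply the area formula and \eqref{det} with $H=\zeta P$. The expected number of solutions in a Borel subset of $\cY$ is the integral over that subset of
\begin{equation}\label{densS}
\tilde f(y)=\Delta^{-1}\phi_p(v)\,e^{\zeta-\lambda^2/2}\,D(\zeta).
\end{equation}

\emph{Step 3: the Wishart problem.}
Write $q_j(w)=\|Xw\|$, where $X$ is a $j\times p$ standard normal matrix. Locally in $w\ne0$, choose a smooth $p\times(p-1)$ matrix $O_w$ whose columns form an orthonormal basis of $w^\perp$. Let $\mathcal M$ be the manifold of pairs $\eta=(e,X_0)$ with $e\in S^{j-1}$, $X_0\in\R^{j\times(p-1)}$ and $X_0^\top e=0$. For fixed $w$, the map
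\[
\Theta_w(v,\eta)=ev^\top+X_0O_w^\top
\]
is a diffeomorphism from $\{v:v^\top w>0\}\times\mathcal M$ onto $\{X:Xw\ne0\}$. In these coordinates,
\[
e=\frac{Xw}{\|Xw\|},\qquad v=\nabla q_j(w),\qquad \nabla^2q_j(w)=\frac Hq,\qquad H=O_wX_0^\top X_0O_w^\top .
\]

Since $Xw$ and $XO_w$ are independent, $v$ is independent of $\eta$. The component of $v$ along $w$ is $\chi_j$-distributed, and the rest is an independent $N(0,P)$ vector. Hence $v$ has density
\[
\sqrt{2\pi}\,\chi^{j-1}\phi_p(v)/c_j,\qquad c_j=2^{j/2-1}\Gamma(j/2).
\]
The matrix $H$ is Wishart with $j-1$ degrees of freedom and scale $P$. The resulting factorisation of the Gaussian density in the coordinates $(v,\eta)$ holds at every point, by continuity.

We apply the area formula to the locally Lipschitz map $X(y,\eta)=\Theta_{w(y)}(v(y),\eta)$, on countably many pieces of $\cY$. The preimages of a matrix $X$ correspond to its regular solutions. To find the Jacobian at $(y_0,\eta)$, compose this map with $\Theta_{w(y_0)}^{-1}$. At $y=y_0$ the composition equals $(v(y_0),\eta)$, so its derivative in $\eta$ is $(0,I)$. Its first component is $\nabla q_j(w(y_0))$, evaluated at the matrix $X(y,\eta)$. At that matrix $\nabla q_j(w(y))=v(y)$ identically, and differentiating this identity shows that the first component has $y$-derivative $\nabla v-HJ/q$. The Jacobian is therefore block triangular, and its absolute determinant is \eqref{det}.

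It remains to average \eqref{det} over $H$. For $a\sim N(0,B_0)$ and any square matrix $A$,
\[
\E\det(A+aa^\top)=(1+\partial_t)\det(A+tB_0)\big|_{t=0};
\]
this identity underlies the mixed characteristic polynomials of \cite{MSS}. Applying it $j-1$ times gives $(1+\partial_t)^{j-1}D(0)$. The intensity of the regular solutions of $(\mathrm P_j)$ is thus
\begin{equation}\label{densP}
f_j(y)=\Delta^{-1}\phi_p(v)\,\frac{\sqrt{2\pi}\,\chi^{j-1}}{c_j}\sum_{i\le j-1}d_i\frac{(j-1)!}{(j-1-i)!}.
\end{equation}

\emph{Step 4: uniqueness.}
Both intensities are locally bounded on $\cY$. So almost surely there are at most countably many regular solutions. If a regular solution and a second minimiser existed, the segment between them would consist of minimisers, and uncountably many of these would be regular. This proves (i). It also shows that $\tilde f$ and $f_j$ are the sub-probability densities of the solution $y$.

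\emph{Step 5: the variable $K$.}
By Steps 2 and 4, for almost every $g$ with a regular solution the minimiser is unique, $G$ is differentiable at the corresponding $y$, and $D(\zeta)>0$. By lower semicontinuity, the objective exceeds its minimum by a positive amount on any small sphere around $\tw$. By convexity, minimisers therefore exist for $g'$ near $g$ and tend to $\tw$ as $g'\to g$. In particular they are regular.

It follows that any selection of $G^{-1}$ is continuous at $g$, and hence differentiable there with derivative $(\nabla G)^{-1}$. Formula \eqref{jac} now gives
\[
\nabla T=\frac\lambda{\|w\|}\,PJ^{1/2}(A_0+\zeta B_0)^{-1}J^{1/2}E .
\]
Since $EP=h'P$, this matrix has the same characteristic polynomial as $(A_0+\zeta B_0)^{-1}\zeta B_0$. Its eigenvalues lie in $[0,1]$, and at least one is zero. Moreover,
\[
\E[t^K\mid g]=\det\{I+(t-1)\nabla T\}=\frac{D(t\zeta)}{D(\zeta)},
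\qquad\text{so}\qquad \PP(K=i\mid g)=\frac{d_i\zeta^i}{D(\zeta)} .
\]

\emph{Step 6: comparison.}
The duplication formula for the gamma function gives
\[
\pi_j(\lambda)\frac{\sqrt{2\pi}}{c_j}=\frac{e^{-\lambda^2/2}\lambda^{j-1}}{(j-1)!}.
\]
In particular, the $\pi_j(\lambda)$-mixture of the $\chi_j$ densities equals $\phi_1(x-\lambda)$ for $x>0$, so $\sum_j\pi_j(\lambda)=\Phi(\lambda)$. Combining the display with \eqref{densS} and \eqref{densP}, we get
\[
\pi_j(\lambda)f_j(y)=\tilde f(y)\sum_i\frac{d_i\zeta^i}{D(\zeta)}\Poi(j-1-i;\zeta)=\tilde f(y)\,\PP(N=j\mid y).
\]
This proves (ii). Summing over $j$ proves (iii).

\emph{Step 7: polyhedral functions.}
The domain of $\Psi$ splits into finitely many relatively open cells $F$ on which $\partial\Psi$ is constant. The direction spaces of $F$ and $\partial\Psi(F)$ are orthogonal complements, and the sets $F+\partial\Psi(F)$ cover $\R^p$. In the interior of such a set, $J$ is the orthogonal projector onto the direction space of $F$, which has dimension $k$.

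On this space $A_0$ has rank at most one. On its orthogonal complement, $A_0=I$ and $B_0=0$. Hence only $d_{k-1}$ and $d_k$ can be nonzero. If $\Psi$ takes only the values $0$ and $\infty$, then $Jv=0$, and only $d_k$ remains. This proves (iv).
\end{proof}

\begin{proof}[Proof of Corollary \ref{dom}]
Equation \eqref{weight} is \eqref{identity} applied conditionally on $\hat\mu$. The Stirling bound $\Gamma(x+\frac12)\le\sqrt{2\pi}(x/e)^x$ gives
\begin{equation}\label{pim}
\pi_m(\sqrt m)\ge\frac1{2\sqrt{\pi m}},
\end{equation}
and the two sides are asymptotically equivalent. The first bound on $\Lambda$ follows from $\sup_i\Poi(i;\zeta)\le(2e\zeta)^{-1/2}$ \cite[Proposition A.2.7]{BHJ}. If $p<m$, then $i=m-1-K\ge m-p$, and $\Poi(i;\zeta)\le\Poi(i;i)\le(2\pi i)^{-1/2}$ gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
By Theorem \ref{main}(iv) and \eqref{pim}, we have $\Lambda\le\alpha$ whenever the surrogate solution violates \eqref{ci}. The probability bound now follows from \eqref{weight}.

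For the second statement, $\log x\ge1-1/x$ gives
\[
\Poi(i;\zeta)\le\Poi(i;i)\,e^{-(\sqrt\zeta-\sqrt i)^2}\le(i+1)^{-1/2}e^{-(\sqrt\zeta-\sqrt i)^2}.
\]
Both values of $i$ satisfy $i+1\ge m-k$ and $|\sqrt i-\sqrt{m-k}|\le(m-k)^{-1/2}$. Insert these bounds in \eqref{ci} and divide by $\sqrt m$.
\end{proof}

From now on $h(x)=x^2/2$, conditions (B1) and (B2) hold, and $c,C$ denote positive constants depending only on $M$ and $\delta$. Write $\hat\mu=\mu+z/\sqrt n$, so that $x=(g,z)$ is standard normal in $\R^{2p}$. Put
\[
f=\tw/\|\tw\|,\qquad \tilde\rho=\tilde\sigma(\tw)/\|\tw\| .
\]
Let $\tilde U_\lambda$ be the infimum of
\[
F_\lambda(w)=\frac1{2m}(\lambda\|w\|-g^\top w)_+^2-\beta\hat\mu^\top w+\psi(w).
\]
We couple \eqref{lin} to this problem by using $\rho rg/\sqrt m+\beta z/\sqrt n$ as its noise term, which has the required law.

\begin{lemma}\label{stab}
For large $n$ we have $c\le\rho\le C$ and $\beta\le Cr$. There are open sets $\cA\subset\R^{2p}$, with $\PP(\cA)\to1$, such that:
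\begin{enumerate}
\item[(a)] on $\cA$ the solution $\tw$ is regular, $\tilde\rho\ge\delta/2$, $\|g\|\le C\sqrt n$, $r/2<\|\tw\|<2r$, and $f$ is $C/\sqrt n$-Lipschitz;
\item[(b)] $\E\big[(\|\tw\|/r-1)^2+(\tilde\rho-\rho)^2+\|\tw-w^\circ\|^2/r^2;\ \cA\big]\le C/n$;
\item[(c)] $\Lambda'=\Lambda1_{\cA}$ satisfies $\Lambda'\le C$ and $\E\Lambda'\to1$;
\item[(d)] $\sqrt n\,(\tilde U_{\sqrt m+\theta}-U^\circ)/r^2=\rho\theta+o_P(1)$ for every fixed $\theta\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Local stability.} Suppose that at $x$ the solution is regular, with $\tilde\rho\ge\delta/2$ and $\|g\|/\sqrt m\le2\sqrt M+2$. Perturb $(x,\sqrt m)$ to $(x',\lambda)$, and put $\epsilon=(\|x'-x\|+|\lambda-\sqrt m|)/\sqrt n$. We claim that for $\epsilon\le c$ there is a unique minimiser $w'$, that it is regular, and that
\begin{equation}\label{local}
\|w'-\tw\|\le C\epsilon\|\tw\| .
\end{equation}

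Rescale $w$ and the objective so that $\|\tw\|=1$. Then $\beta\le\sqrt M$ by (B1). The first term of the perturbed objective has Hessian $aa^\top+t\rho_wP$ at $w$, where
\[
t=\lambda/\sqrt m,\qquad a=tw/\|w\|-g'/\sqrt m,\qquad \rho_w=a^\top w/\|w\| .
\]
On a ball of fixed small radius around $\tw$ we have $\rho_w\ge\delta/4$ and $\|a\|\le C$. For a vector $d=\alpha w/\|w\|+d_\perp$ with $d_\perp\perp w$, the Hessian form equals
\[
(\alpha\rho_w+a^\top d_\perp)^2+t\rho_w\|d_\perp\|^2\ge c\|d\|^2 .
\]
The perturbation changes the gradient of the smooth part at $\tw$ by at most $C\epsilon$. So on the ball, the perturbed objective exceeds its value at $\tw$ by at least $c\|w-\tw\|^2-C\epsilon\|w-\tw\|$. Convexity proves the claim.

\emph{Concentration.} Let $\cA_0$ be the set on which $\tw$ is regular, $\tilde\rho\ge\delta$ and $\|g\|/\sqrt m\le2\sqrt M+1$. By (B2) and Corollary \ref{dom}, $\PP(\cA_0)\ge\sqrt\delta/2-o(1)$. Let $\cA_1$ be the open $c\sqrt n$-neighbourhood of $\cA_0$. Gaussian isoperimetry gives $\PP(\cA_1)\to1$. If $c$ is small, \eqref{local} shows that every point of $\cA_1$ satisfies the hypotheses of the claim.

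On $\cA_1$ the functions $f$, $\tilde\rho$ and $\min(\|\tw\|/r,2)$ are bounded. By \eqref{local} they satisfy a Lipschitz bound with constant $C/\sqrt n$ for pairs at distance at most $c\sqrt n$. By boundedness they satisfy it for all pairs. Extend them to $\R^{2p}$ by Kirszbraun's theorem.

By the Gaussian Poincar\'e inequality, the two scalar extensions have variance at most $C/n$. They lie on each side of $\rho$ and of $1$, respectively, with probability at least $1/2-o(1)$. Their mean squared distances from these numbers are therefore at most $C/n$. Set $\cA=\cA_1\cap\{r/2<\|\tw\|<2r\}$. This proves (a), the first two bounds in (b), and the bounds on $\rho$ and $\beta$.

For (c), Corollary \ref{dom} gives $\Lambda'\le C$ and
\[
\E[\Lambda;\cA^c]\le\PP(\hat\sigma<\delta\sigma_{\rm out})+2\delta^{-1/2}\PP(\cA^c)\to0 .
\]
Also $\E\Lambda\to1$ by (B2).

\emph{Linearisation.} Rescale so that $r=1$, and let $F^\circ$ be the objective \eqref{lin}. Wherever $\tilde\sigma(w)>0$,
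\begin{equation}\label{diff}
F_{\sqrt m}(w)-F^\circ(w)=\tfrac12(\tilde\sigma(w)-\rho)^2-\tfrac\rho2(\|w\|-1)^2 .
\end{equation}
On $\cA$, the function $F^\circ$ therefore has a subgradient at $\tw$ of norm at most $C(|\|\tw\|-1|+|\tilde\rho-\rho|)$. As $F^\circ$ is $\rho$-strongly convex, this completes (b).

The difference \eqref{diff} is $O_P(1/n)$ at both $\tw$ and $w^\circ$, so $\tilde U_{\sqrt m}-U^\circ=O_P(1/n)$. By \eqref{local} and (b), the difference $F_{\sqrt m+\theta}-F_{\sqrt m}$ equals $\rho\theta/\sqrt m+O_P(1/n)$ at the minimisers of both functions. This proves (d).
\end{proof}

In the remaining proofs we rescale so that $r=1$. The minimiser $w^\circ$ is $\tau/(\rho\sqrt n)$-Lipschitz in its standard normal argument. Together with Lemma \ref{stab}(b), this gives $\E\|w^\circ\|^2\le C$.

\begin{proof}[Proof of Theorem \ref{value}]
The bounds just obtained show that $\omega_n^2$ is bounded. Pass to a further subsequence on which $\rho$ and $\tau^2Q$ converge, and call the limits $\rho>0$ and $s_0^2$.

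We first treat $S=\sqrt n(U^\circ-\E U^\circ)$, following the method of \cite{Cha}. Its gradient is $-\tau w^\circ$. The Gaussian covariance identity gives $\E[S\varphi(S)]=\E[\Gamma\varphi'(S)]$ for smooth Lipschitz $\varphi$, where
\[
\Gamma=\tau^2\int_0^1w^\circ(g)^\top w^\circ\big(tg+\sqrt{1-t^2}\,g'\big)\,dt .
\]
Here $\E\Gamma=\tau^2Q$, and $\operatorname{Var}\Gamma\le C/n$ by the Poincar\'e inequality. Taking $\varphi(x)=e^{itx}$ shows that the characteristic function $\hat\varphi$ of $S$ satisfies $\hat\varphi'(t)=-s_0^2t\hat\varphi(t)+o(1)$, locally uniformly in $t$. So $S\stackrel d\to N(0,s_0^2)$, and Lemma \ref{stab}(d) yields
\begin{equation}\label{shift}
\sqrt n\,(\tilde U_{\sqrt m+\theta}-\E U^\circ)\stackrel d\to N(\rho\theta,s_0^2).
\end{equation}

We now remove the randomisation of the sample size. Let $U_j$ be the infimum of $q_j^2(w)/(2m)-\beta\hat\mu^\top w+\psi(w)$. Then $U_m$ has the law of $\hat U$. Adding a row to $X$ increases $q_j$, so $U_j$ is stochastically increasing in $j$. For fixed $y\ne0$, the functions
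\[
G_n(t)=\PP\big\{\sqrt n\,(U_{\max(1,\lfloor m+2t\sqrt m\rfloor)}-\E U^\circ)>y\big\}
\]
are therefore nondecreasing. By Helly's theorem, every subsequence has a further subsequence that converges to a monotone function $G_\infty$ at its continuity points.

Take $\lambda=\sqrt m+\theta$. Stirling's formula gives $(N'-m)/(2\sqrt m)\stackrel d\to N(\theta,\frac12)$. By \eqref{local}, the surrogate has a regular solution with probability tending to one. So by Theorem \ref{main}(iii), the laws of $U_{N'}$ and $\tilde U_\lambda$ differ by $o(1)$ in total variation. With $Z$ standard normal, \eqref{shift} now gives
\[
\E\,G_\infty(\theta+Z/\sqrt2)=\PP(\rho\theta+s_0Z>y)
\]
for all $\theta$, with at most one exception.

Thus $G_\infty$ agrees almost everywhere with a distribution function whose convolution with $N(0,\frac12)$ is $N(y/\rho,s_0^2/\rho^2)$. Dividing characteristic functions identifies this distribution as $N(y/\rho,s_0^2/\rho^2-\frac12)$. In particular, $\omega^2=s_0^2-\rho^2/2\ge0$. Since $y\neq0$, the function $G_\infty$ is continuous at zero, and $G_n(0)\to\PP(\omega Z>y)$. This limit does not depend on the subsequence, which proves the theorem.
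\end{proof}

\begin{proof}[Proof of Theorem \ref{weights}]
Choose test functions $\varphi_i$ that are $1$-Lipschitz and bounded by one. Put $\tilde\varphi_i=\varphi_i(\sqrt n\,l_i^\top\tw)$ and $\varphi_i^\circ=\varphi_i(\sqrt n\,l_i^\top w^\circ)$. By \eqref{weight} and Lemma \ref{stab}(c),
\[
\E\varphi_i(\sqrt n\,l_i^\top\hw)-\E\varphi_i^\circ
=\E[\Lambda'(\tilde\varphi_i-\varphi_i^\circ)]+\operatorname{Cov}(\Lambda',\varphi_i^\circ)+o(1),
\]
uniformly in $i$ and in the test functions.

The squares of the first terms sum to at most $Cn\,\E[\|\tw-w^\circ\|^2;\cA]\le C$. For any unit vector $(\alpha_i)$, the function $\sum_i\alpha_i\varphi_i^\circ$ is $C$-Lipschitz in $x$ and so has variance at most $C$. By the Cauchy--Schwarz inequality and duality, the squares of the covariances also sum to at most $C$. Once the $o(1)$ term is below $\epsilon/2$, at most $C/\epsilon^2$ of the differences can exceed $\epsilon$ in absolute value.
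\end{proof}

The next lemma is a central limit theorem for Stein's divergence statistic. Results of this type are proved in \cite{BZ}. We give a short proof by Ramer's change of variables \cite{Ram}.

\begin{lemma}\label{div}
Let $x\sim N_d(0,I)$ with $d=O(n)$. Let $V:\R^d\to\R^d$ be bounded uniformly in $n$, with Lipschitz constant $O(n^{-1/2})$. Then $S=x^\top V(x)-\tr\nabla V(x)$ is tight. If $s_n=\|V\|^2+\tr\{(\nabla V)^2\}$ converges in probability to a constant $s$, then $S\stackrel d\to N(0,s)$.
\end{lemma}

\begin{proof}
For fixed $t$ and large $n$, the map $x\mapsto x-tV(x)$ is a bi-Lipschitz bijection. Hence
\[
\E\big[\det(I-t\nabla V)\exp(tx^\top V-t^2\|V\|^2/2)\big]=1 .
\]
Uniformly in $x$,
\[
\log\det(I-t\nabla V)=-t\tr\nabla V-\tfrac{t^2}2\tr\{(\nabla V)^2\}+O(n^{-1/2}).
\]
Therefore $\E\exp(tS-t^2s_n/2)\to1$. Since $s_n$ is uniformly bounded, every exponential moment of $S$ is eventually bounded. This gives tightness and uniform integrability. If $s_n\to s$ in probability, it follows that $\E e^{tS}\to e^{t^2s/2}$.
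\end{proof}

\begin{proof}[Proof of Theorem \ref{pivot}]
It suffices to consider subsequences on which $\rho\to1-\kappa>0$ and $\beta/\rho\to b$.

\emph{Limit under the surrogate law.} By Step 7 above, for almost every $x\in\cA$ the solution stays in one cell under small changes of $x$. Let $\Pi$ be the projector onto the direction space of that cell, of rank $k$. Write $\tilde\sigma=\tilde\sigma(\tw)$ and $a=f-g/\sqrt m$. Differentiating the first-order condition along the cell gives
\[
\Pi(aa^\top+\tilde\rho P)\Pi\,d\tw=\Pi\Big\{(\tilde\sigma I+a\tw^\top)\frac{dg}{\sqrt m}+\beta\frac{dz}{\sqrt n}\Big\}.
\]
The matrix on the left differs from $\tilde\rho\,\Pi$ by a matrix of rank at most two. By the proof of Lemma \ref{stab}, its inverse on the range of $\Pi$ is bounded. Since $df=P\,d\tw/\|\tw\|$, we get
\[
\nabla_gf=\frac{\Pi+E_1}{\sqrt m},\qquad \nabla_zf=\frac\beta{\tilde\sigma}\,\frac{\Pi+E_2}{\sqrt n},
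\]
where $E_1$ and $E_2$ have bounded rank and bounded norm.

Extend $f$ from $\cA$ to a $C/\sqrt n$-Lipschitz map into the unit ball. Apply Lemma \ref{div} to $V=(\theta_1f,\theta_2f)$. The resulting statistic is $\theta_1S_1+\theta_2S_2+o_P(1)$, where
\[
S_1=g^\top f-\frac k{\sqrt m}=\sqrt m\Big(1-\frac km-\tilde\rho\Big),\qquad
S_2=z^\top f-\frac{\beta k}{\tilde\sigma\sqrt n}.
\]
Tightness of $S_1$ gives $k/m\to\kappa$ in probability. Hence $s_n\to\theta_1^2+\theta_2^2+\kappa(\theta_1+b\theta_2)^2$, and
\[
\begin{pmatrix}S_1\\S_2\end{pmatrix}\stackrel d\to
N_2\left(0,\begin{pmatrix}1+\kappa&\kappa b\\\kappa b&1+\kappa b^2\end{pmatrix}\right).
\]

\emph{Limit under the sampling law.} By Theorem \ref{main}(iv), $m-1-K=\zeta+\sqrt m\,S_1+O(1)$, where $\zeta=m\tilde\rho$. The Poisson local limit theorem and the asymptotic equality in \eqref{pim} give
\[
\Lambda'=\sqrt{\frac2{1-\kappa}}\exp\Big\{-\frac{S_1^2}{2(1-\kappa)}\Big\}+o_P(1).
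\]
The statistics $S_1$ and $S_2$ are functions of $(\hat\mu,\tw,\tilde\sigma)$. Let $\hat S_1$ and $\hat S_2$ be the same functions of $(\hat\mu,\hw,\hat\sigma)$. By \eqref{weight} and Lemma \ref{stab}(c), we have $\hat\kappa\to\kappa$ and $\hat b\to b$ in probability. For the same reason, $(\hat S_1,\hat S_2)$ converges to the normal law above, reweighted by the last display. That law is centred normal with covariance matrix
\[
\begin{pmatrix}(1-\kappa^2)/2&\kappa b(1-\kappa)/2\\ \kappa b(1-\kappa)/2&1+\kappa b^2-\kappa^2b^2/2\end{pmatrix}.
\]

The definitions of $\hat\sigma_c$ and $\hat R_c$ give
\[
\frac{\sqrt n(\hat\sigma_c-\sigma_{\rm out})}{\sigma_{\rm out}}=-\frac{\hat S_1}{1-\kappa}+o_P(1),\qquad
\frac{\sqrt n(\hat R_c-R_{\rm out})}{\sigma_{\rm out}}=\hat S_2+\frac{\kappa b\,\hat S_1}{1-\kappa}+o_P(1).
\]
The limiting variances of these two variables are $(1+\kappa)/\{2(1-\kappa)\}$ and $1+\kappa b^2/(1-\kappa)$. Their limiting covariance is $-\kappa b/(1-\kappa)$. This matrix is the limit of $\hat\Omega$, and its determinant is $(1+\kappa+\kappa b^2)/\{2(1-\kappa)\}\ge\frac12$. Since $\hat\sigma_c/\sigma_{\rm out}\to1$ in probability, Slutsky's lemma completes the proof.
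\end{proof}

\end{document}
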